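# Stable Product-Form Cholesky Factorization Using Randomly Rotated Kernel Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An interior point method for SVM training with a kernel matrix of rank $k$ repeatedly solves systems with the $n\times n$ matrix $D+VV^T$, where $D$ is positive and diagonal. The product-form Cholesky factorization does this in $O(nk^2)$ operations and is regarded as the stable alternative to the Sherman-Morrison-Woodbury formula. The kernel matrix determines $V$ only up to a rotation, and we ask whether stability depends on this choice. We first show that it does: the method can lose all accuracy on a well conditioned $3\times3$ system. We then bound its rounding errors by a growth factor, provided that $D$ is not extremely small. Finally, we show that a random rotation of $V$, together with a tiny lower threshold on $D$, makes the method backward stable for any given $D$ and $V$ with probability $1-\delta$. The error bound and the precision required are polynomial in $n$, $k$ and $1/\delta$, and involve no condition number. At the price of a larger bound, one rotation serves a whole neighborhood of a finite stretch of the central path.

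**Keywords:** Support Vector Machine, Interior Point Method, Product-Form Cholesky Factorization, Backward Stability, Random Rotation

## 1. Introduction

When the kernel matrix of an SVM has the form $Q=VV^T$, with $k\ll n$ columns in $V$, the main work in an interior point method (IPM) is the solution of systems
$$Mu=w,\qquad M=D+VV^T. \tag{1}$$
Fine and Scheinberg (2001) compared two $O(nk^2)$ methods for this task. They showed that the Sherman-Morrison-Woodbury (SMW) formula can fail when an entry of $D$ drops below the machine precision. They recommended the product-form Cholesky factorization instead, and reported that it worked even on badly conditioned data, but did not prove its stability.

Replacing $V$ by $V\Omega$, with $\Omega$ orthogonal, changes neither the training problem nor the exact iterates of the IPM. It does change the product form, which treats the columns of $V$ one at a time. So which factor of $Q$ should be handed to the optimizer? Our answer has three parts.

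1. *The choice matters.* For some factors the product form fails at the same point as the SMW formula, although $M$ and $V$ are both well conditioned. Incomplete Cholesky factorization with pivoting can produce a factor that fails in this way.

2. *One quantity bounds the error.* It is a growth factor $g$ built from the minors of $k\times k$ matrices. Unless $D$ is extremely small, the backward error is $O(nk^{5/2}g\epsilon)$, where $\epsilon$ is the unit roundoff. The first power of $g$ cannot be improved.

3. *A random factor is good.* For any given $D$ and $V$, a uniformly random rotation makes $g$ polynomially bounded with high probability. If the precision is adequate for the dimensions, and extremely small entries of $D$ are raised to a threshold, the method is then backward stable regardless of conditioning. Its relative error in the norm defined by $M$ is, to first order, proportional to the *square root* of the scaled condition number of $M$.

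The rank-one recurrences go back to Bennett (1965), Fletcher and Powell (1974), who also analyzed the rounding errors of an update, and Gill et al. (1975). The closest earlier work is that of Goldfarb and Scheinberg (2004, 2005a), who proved for linear and second-order cone programs that the Cholesky factors stay bounded as the duality gap tends to zero. They also applied the method to structured quadratic programs (Goldfarb and Scheinberg, 2005b). Their boundedness results concern a fixed problem, and our examples, in which the data vary, do not contradict them. Recent error analyses (Ma et al., 2025, Hashemi and Nakatsukasa, 2025, 2026) treat the SMW formula and its corrections. Other stable methods exist for related structured problems (Cox and Higham, 1998, Chandrasekaran and Gu, 2003). We know of no earlier stability guarantee for the product form that is independent of the data.

Two ingredients are borrowed. The ratios of minors that define $g$ are those of the strong rank-revealing QR factorization of Gu and Eisenstat (1996). The use of random rotations in place of pivoting is due to Parker (1995), and Demmel et al. (2007) and Ballard et al. (2019) showed that such rotations make QR factorization rank-revealing. We give a direct proof of the probability estimate that we need.

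Section 2 recalls the method, and Section 3 presents the examples of failure. Section 4 contains the error analysis, Section 5 treats random rotations, and Section 6 lists some open questions.

### 1.1 Notation

The $i$-th row of $V$ is $v_i^T$ and its $j$-th column is $v^j$. We let $E_b$ be the diagonal matrix with $b$ ones followed by $n-b$ zeros. An unmarked norm is Euclidean, and $\|x\|_M^2=x^TMx$. We put
$$m_i=\sqrt{M_{ii}},\qquad |x|_m=\sum_i m_i|x_i|,\qquad \kappa=\sum_i\frac{M_{ii}}{d_i},\qquad \chi=\max_{x\ne0}\frac{|x|_m}{\|x\|_M}.$$
By the Cauchy-Schwarz inequality, $1\le\chi\le\sqrt\kappa$. The number $\kappa$ measures how small $D$ is. The number $\chi^2$ is, within a factor $n$, the condition number of $M$ scaled to unit diagonal.

Upper bounds are proved in the standard model: each operation has relative error at most $\epsilon$, and there is no underflow or overflow. Hats mark computed quantities, and $\langle r\rangle$ denotes a product of at most $r$ factors $(1+\epsilon')^{\pm1}$ with $|\epsilon'|\le\epsilon$ (Higham, 2002). The notation $O(\cdot)$ hides only absolute constants. In each theorem $c_0$ is a sufficiently small positive absolute constant.

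## 2. The Product Form in an Interior Point Method

The training problem is to minimize $\frac12x^TQx-e^Tx$ subject to $a^Tx=0$ and $0\le x\le c$. Here $e$ is the vector of ones and $a$ is the vector of labels, both of which are assumed to occur. The central path consists of the interior solutions of
$$x_is_i=\mu,\qquad (c-x_i)\xi_i=\mu,\qquad a^Tx=0,\qquad s-\xi=Qx-ay-e. \tag{2}$$
At each iterate the IPM solves (1) with $d_i=s_i/x_i+\xi_i/(c-x_i)$. Near a strictly complementary solution, $d_i$ is of order $\mu$ or of order $1/\mu$.

Given a positive diagonal matrix $\Lambda$ and a vector $p$, set $t_0=1$ and
$$t_i=t_{i-1}+\frac{p_i^2}{\lambda_i},\qquad \tilde\lambda_i=\frac{\lambda_it_i}{t_{i-1}},\qquad \beta_i=\frac{p_i}{\lambda_it_i}. \tag{3}$$
Then $\Lambda+pp^T=L\tilde\Lambda L^T$, where $L$ is unit lower triangular with $L_{ib}=p_i\beta_b$ for $b<i$. The system $Lq=r$ is solved by
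$$\sigma_0=0,\qquad q_i=r_i-p_i\sigma_{i-1},\qquad \sigma_i=\sigma_{i-1}+q_i\beta_i. \tag{4}$$
The system $L^Tq=r$ is solved by the same recurrence, run from $i=n$ downwards with $p$ and $\beta$ exchanged.

**Procedure 1.**

1. Set $\Lambda^0=D$.
2. For $j=1,\dots,k$, solve $L^1\cdots L^{j-1}p^j=v^j$ by (4), and obtain $L^j$ and $\Lambda^j$ from $\Lambda^{j-1}$ and $p^j$ by (3).
3. Solve $L^1\cdots L^k\Lambda^k(L^k)^T\cdots(L^1)^Tu=w$, one factor at a time.

This is the method of Fine and Scheinberg (2001) for positive $D$, with no pivot rounded to zero.

## 3. Failure of the Product-Form Update

In this section the arithmetic is binary, with rounding to nearest. Let $h$ be a small power of two. Let $\theta\le1$ be zero or a power of two, with $h^2\theta\le\epsilon/16$. Consider
$$D=h^2I,\qquad V(\theta)=\begin{bmatrix}0&h&1\\ h&1&2h\theta\\ 1&0&\theta\end{bmatrix},\qquad M(\theta)=\begin{bmatrix}1&0&\theta\\0&1&0\\ \theta&0&1+\theta^2\end{bmatrix}+O(h).$$
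For small $h$ the eigenvalues of $M(\theta)$ lie in $[1/3,3]$, and $V(\theta)$ is well conditioned too.

The first update has $p^1=(0,h,1)$, $\beta^1_1=0$ and $\beta^1_2=1/(2h)$. Without any rounding, it transforms the other two columns into $p^2=(h,1,-1/(2h))$ and $r=(1,2h\theta,0)$. The second update has $\beta^2_1=1/(2h)$, so (4) applied to $r$ computes
$$q_2=2h\theta-\frac1{2h}=-\frac{1-4h^2\theta}{2h}.$$
This is rounded to $-1/(2h)$, and $\theta$ never appears again. Thus *the computed factorizations for $V(\theta)$ and $V(0)$ are identical*.

**Example 1** *Let $\theta=1$ and $h^2\le\epsilon/16$; in double precision one may take $h=2^{-29}$. The computed quantities are*

| $j$ | $p^j$ | $(\beta^j_1,\beta^j_2)$ | $\lambda^j$ |
|---|---|---|---|
| 1 | $(0,\ h,\ 1)$ | $(0,\ 1/(2h))$ | $(h^2,\ 2h^2,\ 1/2)$ |
| 2 | $(h,\ 1,\ -1/(2h))$ | $(1/(2h),\ 1)$ | $(2h^2,\ 1/2,\ 1)$ |
| 3 | $(1,\ -1/(2h),\ 0)$ | $(1,\ -h)$ | $(1,\ 1,\ 1)$ |

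*They form an exact factorization of the identity matrix. For $w=(1,0,0)$ the method returns $\hat u=(1,0,0)$, whereas $u=(2,0,-1)+O(h)$.*

Pivoting in the incomplete Cholesky factorization does not prevent this. Stack $2I$ on top of $V(1)$ to obtain a $6\times3$ matrix, and let $Q$ be the Gram matrix of its rows. Pivoting on the largest diagonal entry, with ties broken by index, returns exactly this factor. Give the three new rows $d_i=h^{-2}$, so that $D$ has the pattern of Section 2 with $\mu=h^2$. In the factorization, the computed $t_i$ and $\sigma_i$ remain $1$ and $0$ through these rows. For $w=e_4$, the last three computed entries are therefore again $(1,0,0)$, and the exact ones are $(2,0,-1)+O(h)$.

Accuracy is lost gradually as $h$ decreases. Take $h^2\ge\epsilon/16$, $\theta=\epsilon/(16h^2)$ and $w=e_1$. Since $u(0)=e_1+O(h)$,
$$M(\theta)\big(u(0)-u(\theta)\big)=\big(M(\theta)-M(0)\big)u(0)=\theta\big(e_3+O(h)\big).$$
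For small $h$ the two exact solutions differ by at least $\theta/4$, while the computed solutions coincide. As $\kappa\le5/h^2$ for both systems, we obtain the following.

**Theorem 1** *Let $h$ be a power of two below a suitable absolute constant, with $h^2\ge\epsilon/16$. There is a system (1) with $n=k=3$, $D=h^2I$, $\|w\|=1$ and the eigenvalues of $M$ in $[1/3,3]$, for which Procedure 1 gives*
$$\|\hat u-u\|\ge\frac{\epsilon}{128h^2}\ge\frac{\epsilon\kappa}{640}.$$

Since $M$ is well conditioned, the backward error is also at least a constant times $\epsilon\kappa$.

## 4. Bounding the Rounding Error

### 4.1 The growth factor

Let $H$ be a positive definite $k\times k$ matrix, $J=\{1,\dots,j\}$ and $K=\{j+1,\dots,k\}$. Writing $H[\cdot]$ for a principal submatrix, define
$$g_j(H)=\sum_{i\in J}\sum_{l\in K}\frac{\det H[J-i+l]}{\det H[J]}.$$
The *growth factor* of the pair $(D,V)$ is
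$$g=g(D,V)=1+\max_{0\le b\le n}\ \max_{0\le j\le k}\ g_j(H_b),\qquad H_b=I+V^TD^{-1}E_bV.$$

Let $S$ be the $2\times2$ Schur complement of $H[J-i]$ in $H[J+l]$. The $(i,l)$ term of $g_j(H)$ equals $S_{ll}/S_{ii}$. The $(i,l)$ entry of $X=H_{JJ}^{-1}H_{JK}$ equals $S_{il}/S_{ii}$, and $S_{il}^2\le S_{ii}S_{ll}$. Schur complements are monotone and homogeneous, so
$$\|X\|_F^2\le g_j(H),\qquad\text{and}\qquad g_j(H')\le\frac{\gamma'}{\gamma}\,g_j(H)\ \text{ if }\ \gamma H\preceq H'\preceq\gamma'H. \tag{5}$$
Since $I\preceq H_b\preceq\kappa I$, we always have $g\le1+k^2\kappa/4$.

Now let $V'$ satisfy $\|v_i'-v_i\|\le m_i/(10\sqrt\kappa)$ for all $i$, so that $\|D^{-1/2}(V'-V)\|_F\le0.1$. We have
$$\|x\|_M=\|(D^{1/2}x,V^Tx)\|,\qquad \|z\|_{H_b}=\|(z,D^{-1/2}E_bVz)\|.$$
Replacing $V$ by $V'$ changes each of these norms by at most ten percent. Hence
$$0.81M\preceq D+V'V'^T\preceq1.21M,\qquad g(D,V')\le1.5\,g(D,V). \tag{6}$$

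The growth factor enters the analysis through one estimate. Let $V_J$ and $V_K$ be the two blocks of columns of $V$, and let $N=D+V_JV_J^T$. Let $N^{[b]}$ be the inverse of the leading $b\times b$ block of $N$, padded with zeros to order $n$. For $x\in\mathbf R^j$ and $H=H_b$, the vector $z=D^{-1}E_bV_JH_{JJ}^{-1}x$ is supported on the first $b$ coordinates and satisfies $E_bNz=E_bV_Jx$. Thus $z=N^{[b]}V_Jx$, and
$$\|z\|_M^2=z^TNz+\|V_K^Tz\|^2=x^T(I-H_{JJ}^{-1})x+\|X^Tx\|^2.$$
By (5),
$$\|N^{[b]}V_Jx\|_M\le\sqrt g\,\|x\|. \tag{7}$$

### 4.2 A nearby exact factorization

Assume that $nk\epsilon\le c_0$. Call a positive diagonal matrix $A$ *slow* if $\log(A_i/A_{i-1})=O(k\epsilon)$ for all $i$, where $A_0=1$. Summation by parts then gives
$$A=I+\sum_{b=1}^n\gamma_bE_b,\qquad \sum_b|\gamma_b|=O(nk\epsilon). \tag{8}$$

We construct slow matrices $\alpha^j$ and vectors $p^j=\alpha^j\hat p^j$ such that the *exact* recurrences (3), started from $D$ and fed with $p^1,\dots,p^k$, give $\hat\lambda_i^j=\lambda_i^j\langle3j\rangle$.

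Suppose that this holds for $j-1$, and drop the superscripts. The computation gives
$$\hat t_i=\big(\hat t_{i-1}+\varphi_i\hat p_i^2/\hat\lambda_i\big)(1+\epsilon_i),\qquad \varphi_i=\langle2\rangle.$$
Put
$$\pi_i=\prod_{b\le i}(1+\epsilon_b),\qquad t_i=\frac{\hat t_i}{\pi_i},\qquad \alpha_i^2=\frac{\varphi_i\lambda_i}{\hat\lambda_i\pi_{i-1}}.$$
Then $\alpha$ is slow, and $t_i=t_{i-1}+p_i^2/\lambda_i$ holds exactly. The new computed pivot is $\hat\lambda_i(t_i/t_{i-1})\langle3\rangle$, as required. Moreover,
$$\hat\beta_i=\frac{\hat p_i\langle2\rangle}{\hat\lambda_i\hat t_i}=\beta_i\alpha_i\langle5\rangle.$$

Next consider a computed solve (4), or its transposed version. Let $\pi_i'$ be the product of the rounding factors of the additions that produce $\sigma_1,\dots,\sigma_i$. Unrolling the recurrence shows that the result is the exact solution for a lower triangular matrix $\hat L$, or for its transpose, with
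$$\hat L_{ii}=\langle1\rangle,\qquad \hat L_{ib}=\hat p_i\hat\beta_b\,f_if_b'\,\frac{\pi_i'}{\pi_b'}\quad(b<i),\qquad f_i,f'_b=\langle2\rangle.$$
Thus $\hat L_{ib}=A_iL_{ib}B_b$, where $A_i=f_i\pi'_i/\alpha_i$ and $B_b=f'_b\alpha_b\langle5\rangle/\pi'_b$. Since $A_iB_i=\langle9\rangle$, every solve with the $j$-th factor uses a matrix
$$\hat L^j=A(L^j+\Delta)B,\qquad A,B\text{ slow},\qquad \Delta\text{ diagonal},\quad \Delta_i=O(\epsilon). \tag{9}$$
The matrices $A$, $B$ and $\Delta$ vary from one solve to another, but $L^j$ does not.

Finally put $G_0=I$, $G_j=L^1\cdots L^j$ and $\bar v^j=G_{j-1}p^j$. Then, exactly,
$$N_j:=G_j\Lambda^jG_j^T=D+\sum_{l\le j}\bar v^l(\bar v^l)^T.$$

### 4.3 Bound on the error in the solution

Put $\omega=nk^{5/2}g\epsilon$, and assume that $\omega\sqrt\kappa\le c_0$. Divide $v_i$ and $w_i$ by $m_i$, and $d_i$ by $m_i^2$. With the same rounding factors, this only rescales the computed quantities, and it leaves $g$, $\kappa$ and $\chi$ unchanged. So we may assume that all $m_i=1$.

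For an $n\times n$ matrix $F$ define
$$\|F\|_*=\max_i\|F^Te_i\|_M=\max_{z\neq0}\frac{\|Fz\|_\infty}{\|z\|_{M^{-1}}}.$$
Since $\|z\|_{M^{-1}}\le\chi\|z\|_\infty$, the norm $\chi\|\cdot\|_*$ is submultiplicative. Expanding in Neumann series gives
$$\Big\|\prod_i(I+F_i)^{\pm1}-I\Big\|_*\le2\sum_i\|F_i\|_*\qquad\text{if }\ \chi\sum_i\|F_i\|_*\le\tfrac12. \tag{10}$$
Every sum to which we apply (10) is $O(\omega)$, so its condition holds.

We prove by induction that, for an absolute constant $C_1$,
$$\|\bar v^l-v^l\|_\infty\le C_1nk^2g\epsilon,\qquad l=1,\dots,k. \tag{11}$$
Suppose that this is known for $l\le j$, where $j\ge0$. Let $V'$ be $V$ with its first $j$ columns replaced by $\bar v^1,\dots,\bar v^j$. Its rows differ from those of $V$ by at most $C_1\omega$. If $C_1c_0\le0.1$, then (6) applies, and (7) holds for $V'$ in the norm $\|\cdot\|_M$, up to an absolute constant. None of the constants below depends on $C_1$.

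*Truncated products.* For $0\le l\le j$ we have $N_l^{[b]}=G_l^{-T}(\Lambda^l)^{-1}E_bG_l^{-1}$, and therefore
$$P^l_b:=G_lE_bG_l^{-1}=N_lN_l^{[b]}.$$
For $i\le b$, the $i$-th row of $P_b^l$ is $e_i^T$. For $i>b$, its transpose is $N_l^{[b]}V'_Jx$, where $J=\{1,\dots,l\}$ and $x$ consists of the first $l$ entries of $v_i'$. As $\|x\|\le1.1$, (7) gives $\|P_b^l\|_*=O(\sqrt g)$. By (8),
$$\|G_lAG_l^{-1}-I\|_*=O(nk\sqrt g\,\epsilon)\qquad\text{for every slow }A. \tag{12}$$

*Mixed products.* Let $1\le l\le j$. For a vector $z$, put $r=G_{l-1}^{-1}z$, and let $q=G_l^{-1}z$ and $\sigma$ be given by the exact recurrence (4) for $L^l$. From $q_b=r_b-p^l_b\sigma_{b-1}$ we get
$$G_{l-1}e_be_b^TG_l^{-1}z=\big(P_b^{l-1}-P_{b-1}^{l-1}\big)\big(z-\sigma_{b-1}\bar v^l\big).$$
To bound $\sigma_b$, observe that $\beta_i^lp_i^l/t_{i-1}=1/t_{i-1}-1/t_i$. Telescoping shows that $(L^l)^{-1}p^l$ has entries $p_i^l/t_{i-1}$, and so $\beta^l=(\Lambda^l)^{-1}G_l^{-1}\bar v^l$. Hence, by (7),
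$$\sigma_b=(\beta^l)^TE_bq=\big(N_l^{[b]}\bar v^l\big)^Tz=O(\sqrt g)\,\|z\|_{M^{-1}}.$$
Also $\|\bar v^l\|_{M^{-1}}\le1.1$ by (6). It follows that $\|G_{l-1}e_be_b^TG_l^{-1}\|_*=O(g)$, and so
$$\|G_{l-1}\Delta G_l^{-1}\|_*=O(ng\epsilon)$$
for every $\Delta$ as in (9).

*One solve.* By (9),
$$G_{l-1}\hat L^lG_l^{-1}=\big(G_{l-1}AG_{l-1}^{-1}\big)\big(I+G_{l-1}\Delta G_l^{-1}\big)\big(G_lBG_l^{-1}\big).$$
The preceding bounds and (10) give
$$G_{l-1}\hat L^l=(I+F_l)G_l,\qquad \|F_l\|_*=O(nkg\epsilon). \tag{13}$$

*The next column.* If $j<k$, the computation of $\hat p^{j+1}$ satisfies
$$v^{j+1}=\hat L^1\cdots\hat L^j\hat p^{j+1}=(I+F_1)\cdots(I+F_j)\,\big(G_j(\alpha^{j+1})^{-1}G_j^{-1}\big)\,\bar v^{j+1}.$$
By (10), (12) and (13), $\bar v^{j+1}=(I+F)v^{j+1}$ with $\|F\|_*=O(nk^2g\epsilon)$. Since $\|v^{j+1}\|_{M^{-1}}\le1$, this proves (11), with $C_1$ the constant just obtained.

We now turn to Step 3 of Procedure 1. Let $\bar V$ have columns $\bar v^l$; its rows are within $O(\omega)$ of those of $V$. The division by the computed pivots is an exact division by $A\Lambda^k$ for a slow $A$. Applying (13) to the forward and to the transposed solves, and (12) to $A$, we obtain
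$$w=(I+F)\big(D+\bar V\bar V^T\big)(I+F')^T\hat u,\qquad \|F\|_*,\ \|F'\|_*=O(\omega).$$
Call the matrix of this system $M+\Delta M$. Let $\phi(x)=(D^{1/2}x,V^Tx)$, and define $\bar\phi$ in the same way from $\bar V$. Then
$$\big\|\bar\phi\big((I+F)^Tx\big)-\phi(x)\big\|\le1.1\|F^Tx\|_M+\|(\bar V-V)^Tx\|=O(\omega)\,|x|_m,$$
and the same holds for $F'$. The numbers $z^TMx$ and $z^T(M+\Delta M)x$ are inner products of such vectors. The second order term is absorbed because $\omega|z|_m\le c_0\|z\|_M$, and we get
$$|z^T\Delta Mx|=O(\omega)\big(|z|_m\|x\|_M+\|z\|_M|x|_m\big). \tag{14}$$
Coordinate vectors in (14) give an entrywise bound. Taking $z=\hat u-u$ and $x=\hat u$, and using $Mz=-\Delta M\hat u$, gives $\|\hat u-u\|_M=O(\omega\chi)\|\hat u\|_M$. Since $\omega\chi\le c_0$, we may replace $\hat u$ by $u$ on the right. We have proved the following.

**Theorem 2** *Let $\omega=nk^{5/2}g(D,V)\,\epsilon$, and suppose that $\omega\sqrt\kappa\le c_0$. For every $w$, the output of Procedure 1 satisfies $(M+\Delta M)\hat u=w$ for a matrix $\Delta M$ obeying (14). In particular,*
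$$|\Delta M_{il}|=O(\omega)\,m_im_l,\qquad \|\hat u-u\|_M=O(\omega\chi)\,\|u\|_M.$$

The systems of Theorem 1 have $g=O(\kappa)$ and $\chi=O(1)$, and they meet the hypothesis when $\epsilon/h^3$ is small. So the first power of $g$ is necessary. If the columns of $V(\theta)$ are reversed, inspection of the minors gives $g=O(1)$. With $h^2$ of order $\epsilon$, the system of Example 1 is then solved with error $O(\epsilon)$.

The dependence on $\chi$ is also necessary. Let $u$ attain the maximum in the definition of $\chi$, and perturb each $u_i$ by $\pm\epsilon u_i$ with random signs. The mean square of the $M$-norm of the error is $\epsilon^2\sum_im_i^2u_i^2\ge\epsilon^2\chi^2\|u\|_M^2/n$. Merely storing the solution can thus cost $\epsilon\chi/\sqrt n$. By comparison, the backward error of dense Cholesky factorization yields a bound proportional to $\epsilon\chi^2$.

## 5. Rotating the Kernel Representation

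Throughout this section $k\ge2$, and $\Omega$ is uniformly (Haar) distributed on the orthogonal group of order $k$. Forming $V\Omega$ takes about $nk^2$ multiplications, the cost of one factorization.

### 5.1 The growth factor after a random rotation

Fix a positive definite $H$ and $1\le j<k$, and put $H'=\Omega^TH\Omega$. Let $\rho$ be the term of $g_j(H')$ with $i=1$ and $l=k$.

Rotating columns $1$ and $k$ of $\Omega$ through an independent uniform angle preserves the law of $\Omega$. It conjugates the Schur complement $S$ of Section 4.1 by the same plane rotation. If $S$ has eigenvalues $\gamma\ge\gamma'$, then for a uniform angle $\psi$ the term becomes
$$\frac{\gamma\sin^2\psi+\gamma'\cos^2\psi}{\gamma\cos^2\psi+\gamma'\sin^2\psi}\le\max\{1,\tan^2\psi\}.$$
Hence, whatever $H$ may be,
$$\Pr(\rho>t^2)\le\frac2{\pi t}\qquad(t\ge1). \tag{15}$$

To pass from one term to the sum, let $X=(H'_{JJ})^{-1}H'_{JK}$, and let $Y$ be the Schur complement of $H'_{JJ}$ in $H'$. The $(i,l)$ term of $g_j(H')$ equals $X_{il}^2+((H'_{JJ})^{-1})_{ii}Y_{ll}$. Multiply $\Omega$ on the right by a block diagonal matrix with independent Haar blocks of orders $j$ and $k-j$. This again preserves its law, and it turns $\rho$ into
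$$Z=(x^TXy)^2+\big(x^T(H'_{JJ})^{-1}x\big)\big(y^TYy\big),$$
where $x$ and $y$ are independent uniform unit vectors.

Condition on $H'$. Then $\mathbf EZ=g_j(H')/(j(k-j))$. The second moment of a positive semidefinite quadratic form in a uniform unit vector is at most three times its squared mean. Using this for $x$ and then for $y$ gives $\mathbf EZ^2\le9(\mathbf EZ)^2$. By the Paley-Zygmund inequality, $Z\ge\mathbf EZ/2$ with probability at least $1/36$. Since $j(k-j)\le k^2/4$, comparison with (15) yields
$$\Pr\big(g_j(H')>k^2t^2/2\big)\le\frac{23}t\qquad(t\ge1). \tag{16}$$

Replacing $V$ by $V\Omega$ replaces each $H_b$ by $\Omega^TH_b\Omega$. The matrices $H_b$ increase with $b$, and $1\le\det H_b\le\kappa^k$. Group the indices $b\ge1$ by the value of $\lfloor\log_2\det H_b\rfloor$. There are at most $\nu_0=\min\{n,\,1+k\log_2\kappa\}$ groups. If $b'$ is the first index in the group of $b$, then $H_{b'}\preceq H_b\preceq2H_{b'}$.

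Apply (16) with $t=23k\nu_0/\delta$ to every $j$ and every first index, and use (5) for the other indices. The matrix $H_0=I$ contributes at most $k^2/4$. We conclude that, for any fixed $D$ and $V$,
$$\Pr\Big(g(D,V\Omega)\le\big(24k^2\nu_0/\delta\big)^2\Big)\ge1-\delta. \tag{17}$$

### 5.2 Stability for an arbitrary diagonal

Two matters remain: the hypothesis on $\kappa$ in Theorem 2, and the need to reuse $\Omega$ for many matrices $D$.

**Procedure 2.** Given a threshold $0<\zeta\le1$:

1. Once, draw $\Omega$, round it to working precision, and compute $V'\approx V\Omega$.
2. For each system (1), set $d_i'=\max\{d_i,\ \zeta^2\|v_i\|^2\}$ and apply Procedure 1 to $D'$, $V'$ and $w$.

Ordinary matrix multiplication gives $\|v_i'-\Omega^Tv_i\|=O(k^{3/2}\epsilon)\|v_i\|$. The thresholds are computed from $V$ before $\Omega$ is drawn, and their own rounding affects only constants.

Fix positive diagonal matrices $D^1,\dots,D^T$ and numbers $\tau\ge1$ and $0<\delta<1$. Put
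$$\nu=\min\{n,\ k\log_2(1/\epsilon)\},\qquad \omega=nk^{13/2}\Big(\frac{\tau T\nu}\delta\Big)^2\epsilon, \tag{18}$$
and assume that $\sqrt n\,\omega\le c_0\zeta$. After thresholding, any diagonal matrix gives a value $\kappa'\le2n/\zeta^2$. Thus $\omega\sqrt{\kappa'}\le\sqrt2c_0$ and $\kappa'\le\epsilon^{-2}$, so that $\nu_0\le3\nu$.

Apply (17), with $\delta/T$ in place of $\delta$, to the thresholded version of each $D^s$. With probability $1-\delta$, all $T$ growth factors are $O((k^2T\nu/\delta)^2)$. Assume that this event occurs, and let $\tau^{-1}D^s\preceq D\preceq\tau D^s$ for some $s$. Thresholding preserves these inequalities, so (5) and (6) give
$$g(D',V')\le1.5\,g(D',V\Omega)=O\big((k^2\tau T\nu/\delta)^2\big).$$
Theorem 2 therefore applies to $(D',V')$, with its parameter bounded by a constant times the $\omega$ of (18).

Let $M'=D'+VV^T$. The difference $D'+V'V'^T-M'$ also satisfies (14), by the bound on $v'_i-\Omega^Tv_i$, and the norms defined by the two matrices are equivalent by (6). So both conclusions of Theorem 2 hold for the system $M'u'=w$.

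It remains to compare $M'$ with $M$. Their difference is diagonal, with entries between $0$ and $\zeta^2m_i^2$. Consequently the value of $\chi$ for $M'$ is at most $\sqrt2\chi$, and
$$\|u'\|_M\le\|u'\|_{M'}=\|w\|_{M'^{-1}}\le\|u\|_M.$$
Finally, $M(u-u')=(D'-D)u'$ gives $\|u-u'\|_M\le\zeta^2\chi^2\|u'\|_M$. This establishes our main result.

**Theorem 3** *Let $V$ be any $n\times k$ matrix with $k\ge2$, and let $D^1,\dots,D^T$ be any positive diagonal matrices, fixed before $\Omega$ is drawn. Define $\omega$ by (18), and suppose that $\sqrt n\,\omega\le c_0\zeta$. With probability at least $1-\delta$, the following holds simultaneously for all $w$ and all diagonal $D$ within a factor $\tau$ of some $D^s$. The output of Procedure 2 satisfies*
$$(M+\Delta M)\hat u=w,\qquad |\Delta M_{il}|=O(\omega+\zeta^2)\,m_im_l,$$
*and*
$$\|\hat u-u\|_M=O(\omega\chi+\zeta^2\chi^2)\,\|u\|_M.$$

For a single matrix take $T=\tau=1$. With the smallest admissible threshold, $\zeta^2=O(n\omega^2)$ is of second order in $\epsilon$. If also $n\omega\le1$, the backward error is $O(\omega)$ for every $D$ and $V$. This bound has the same form as the one for dense Cholesky factorization (Higham, 2002, Chapter 10), with an additional factor polynomial in $k$, $\log(1/\epsilon)$ and $1/\delta$. If no entry of $D$ lies below its threshold, the terms in $\zeta$ can be dropped.

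### 5.3 One rotation for the central path

The computed iterates of an IPM depend on $\Omega$ through their rounding errors, so they cannot serve as the matrices $D^s$. The central path depends only on the training problem, and a standard monotonicity argument (see Wright, 1997) shows that few matrices cover it.

Write $\mathbf x=(x,c-x)$ and $\mathbf s=(s,\xi)$, and take two solutions of (2) with parameters $\mu$ and $\mu'$. Then
$$(\mathbf x-\mathbf x')^T(\mathbf s-\mathbf s')=(x-x')^TQ(x-x')\ge0,$$
so that
$$\sum_{i=1}^{2n}(\mathbf x_i\mathbf s_i'+\mathbf x_i'\mathbf s_i)\le2n(\mu+\mu').$$
Define $z_i$ by $e^{2z_i}=\mathbf x_i\mathbf s'_i/(\mathbf x'_i\mathbf s_i)$, and let $\ell=\log(\mu/\mu')$. The inequality becomes $\sum_i\cosh z_i\le2n\cosh(\ell/2)$. If $|\ell|\le1/(3\sqrt n)$, then
$$\frac{z_i^2}2\le2n\big(\cosh(\ell/2)-1\big)\le\frac{n\ell^2}2\le\frac1{18}.$$
Each ratio $\mathbf s_i/\mathbf x_i$ therefore changes by a factor of at most $e^{2/3}<2$, and so does the diagonal matrix $D(\mu)$ of the central path. Taking the $D^s$ on a geometric grid of values of $\mu$ gives the following.

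**Corollary 4** *Let $0<\mu_0<\mu_1$ and $T=1+\lceil3\sqrt n\log(\mu_1/\mu_0)\rceil$. Suppose that the hypothesis of Theorem 3 holds with this $T$ and with $2\tau$ in place of $\tau$. With probability at least $1-\delta$, its conclusions hold simultaneously for every $D$ that is within a factor $\tau$ of $D(\mu)$ for some $\mu\in[\mu_0,\mu_1]$.*

Alternatively, one can draw a new rotation at each iteration, which roughly doubles the cost of the factorization. Theorem 3 then applies to each iteration with $T=\tau=1$, wherever the iterate lies.

## 6. Concluding Remarks

The stability of the product form depends on the representation of the kernel matrix. An unfavorable factor can destroy the solution of a well conditioned system. A random factor removes the dependence of the backward error on the data, and it requires no change to the recurrences.

Our bounds are worst-case bounds. The power of $k$ in (18) is large, so Theorem 3 does not certify a useful number of digits for typical ranks in double precision. We report no experiments. The growth factor gives only an upper bound on the error, and a particular system with large $g$ may still be solved accurately. The results also concern the linear solves alone, and not the convergence of the whole IPM in floating point arithmetic.

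It would be useful to find the true dependence on $k$. It is also open whether a structured rotation, costing $O(nk\log k)$ operations, gives the same protection. In that case a new rotation at every iteration would be almost free.

## References

G. Ballard, J. Demmel, I. Dumitriu, and A. Rusciano. A generalized randomized rank-revealing factorization. arXiv:1909.06524, 2019.

J. M. Bennett. Triangular factors of modified matrices. *Numerische Mathematik*, 7:217–221, 1965.

S. Chandrasekaran and M. Gu. Fast and stable algorithms for banded plus semiseparable systems of linear equations. *SIAM Journal on Matrix Analysis and Applications*, 25:373–384, 2003.

A. J. Cox and N. J. Higham. Stability of Householder QR factorization for weighted least squares problems. In *Numerical Analysis 1997*, pages 57–73. Addison Wesley Longman, 1998.

J. Demmel, I. Dumitriu, and O. Holtz. Fast linear algebra is stable. *Numerische Mathematik*, 108:59–91, 2007.

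S. Fine and K. Scheinberg. Efficient SVM training using low-rank kernel representations. *Journal of Machine Learning Research*, 2:243–264, 2001.

R. Fletcher and M. J. D. Powell. On the modification of $LDL^T$ factorizations. *Mathematics of Computation*, 28:1067–1087, 1974.

P. E. Gill, W. Murray, and M. A. Saunders. Methods for computing and modifying the $LDV$ factors of a matrix. *Mathematics of Computation*, 29:1051–1077, 1975.

D. Goldfarb and K. Scheinberg. A product-form Cholesky factorization method for handling dense columns in interior point methods for linear programming. *Mathematical Programming*, 99:1–34, 2004.

D. Goldfarb and K. Scheinberg. Product-form Cholesky factorization in interior point methods for second-order cone programming. *Mathematical Programming*, 103:153–179, 2005a.

D. Goldfarb and K. Scheinberg. Solving structured convex quadratic programs by interior point methods with application to support vector machines and portfolio optimization. IBM Research Report RC23773, 2005b.

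M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17:848–869, 1996.

B. Hashemi and Y. Nakatsukasa. Instability of the Sherman-Morrison formula and stabilization by iterative refinement. arXiv:2510.01696, 2025.

B. Hashemi and Y. Nakatsukasa. Error bounds for the Sherman-Morrison formula and its modification with improved stability. arXiv:2609.12266, 2026.

N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, 2nd edition, 2002.

L. Ma, C. Boutsikas, M. Ghadiri, and P. Drineas. A note on the stability of the Sherman-Morrison-Woodbury formula. arXiv:2504.04554, 2025.

D. S. Parker. Random butterfly transformations with applications in computational linear algebra. Technical report, UCLA Computer Science Department, 1995.

S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, 1997.
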